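# Single Item Stochastic Lot-Sizing with a Minimum Order Quantity Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-item inventory model in which every order must be zero or at least a constant minimum order quantity $M$. Demands are independent and identically distributed, holding and backlogging costs are linear with rates $h$ and $b$, and there are no ordering costs, capacities or lead times. We show that, with numbers given in binary, the infinite-horizon problem is EXPTIME-complete for every fixed discount factor and for the average cost. Unconditionally, it has no polynomial algorithm. We also show that under discounting every finite set occurs, up to translation, as the set of optimal order-up-to levels on a range of inventories, and that there can be exponentially many such levels.

On the positive side, we give a fully polynomial time approximation scheme for a fixed discount factor. It also applies over a finite horizon with time-dependent minimum order quantities, capacities and fixed plus linear ordering costs. For the average cost, we compute in fully polynomial time a policy of cost at most $(1+\epsilon)\mathrm{OPT}+\epsilon\min\{h,b\}M$.

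## 1 Introduction

In the lot-sizing problem of Wagner and Whitin (1958), a single product is ordered over time to meet demand at least cost. When demand is random, the classical theory shows that economies of scale are compatible with simple optimal policies. With a fixed ordering cost, an $(s,S)$ policy is optimal (Scarf, 1960; Iglehart, 1963). With a fixed batch size, one reorder point suffices (Veinott, 1965).

A third common way to impose economies of scale is a minimum order quantity (MOQ). For known demands, the manuscript *Single Item Lot-Sizing Problem with Minimum Order Quantity* (Anonymous, n.d.) gives a polynomial algorithm for constant MOQs and capacities. It also gives a fully polynomial time approximation scheme (FPTAS) for time-dependent ones. Faster exact algorithms are due to Okhrin and Richter (2011), Hellion et al. (2012) and Papadopoulos (2026). The manuscript notes that its own scheme does not treat random demand, and that the stochastic scheme of Halman et al. (2009) does not treat MOQs. We study the model that has both.

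For this model, no counterpart of Scarf's theorem has been found. Zhao and Katehakis (2006) characterized optimal policies on part of the state space and showed by examples that they can be complicated elsewhere. Zhou et al. (2007) and Kiesmüller et al. (2011) proposed policies with two parameters and one parameter, respectively, and tested them numerically.

We show that no such counterpart exists, even for stationary data.

- Computing the optimal cost is EXPTIME-complete under both the discounted and the average criterion (Theorem 1).
- Under discounting, the optimal order-up-to levels on a range of inventories can form any prescribed set (Theorem 2).
- Unless PSPACE = EXPTIME, optimal discounted policies cannot always be described by circuits of polynomial size (Corollary 1).

The hard instances use large numbers and small probabilities, and they leave room for approximation. We give an FPTAS for the finite-horizon and discounted problems with constant $h$ and $b$ (Theorem 3), and a scheme with an additive term for the average cost (Theorem 4).

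The closest published lower bound we know is the #P-hardness result of Halman et al. (2009), which uses time-dependent demand distributions. Papadimitriou and Tsitsiklis (1999) proved EXPTIME-completeness for the control of queueing networks, where the state has many dimensions. Here the state is one integer, and the same demand distribution acts at every state. We reduce from the countdown games of Jurdziński et al. (2008). Storing the state of such a game inside its counter is an idea also used by Arul and Reichert (2013). Our main new step is to make one demand distribution produce a prescribed value function exactly.

Section 2 states the model and the main theorem. Section 3 builds the hard instances. Section 4 gives the approximation schemes.

## 2 Problem Description and Complexity

Inventory levels, demands and orders are integers. In period $t=0,1,\dots$ we observe the net inventory $x_t$, choose a level $y_t$, and then see the demand $D_t$:

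$$y_t\in\{x_t\}\cup[x_t+M,\infty),\qquad x_{t+1}=y_t-D_t .$$

Here $M\ge1$. The $D_t$ are independent copies of a variable $D\ge0$ with mean $\mu>0$. The distribution of $D$ is given as a finite list of values and rational probabilities, and all numbers are in binary. For rationals $h,b>0$, the expected cost of a period is the convex function

$$L(y)=\mathbb E\,[\,h(y-D)^++b(D-y)^+].$$

The cost of a policy is

$$J_\alpha=(1-\alpha)\,\mathbb E\sum_{t\ge0}\alpha^tL(y_t)\quad(0<\alpha<1),\qquad J_1=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}L(y_t).$$

We write $J^*$ for the infimum over all policies, which may be randomized and history dependent.

**Theorem 1.** *Fix rationals $h,b>0$ and $\alpha\in(0,1]$. Given $M$, $D$, $x_0$ and a rational $g$, deciding whether $J^*\le g$ is EXPTIME-complete. This holds even if $x_0=0$.*

By the time hierarchy theorem, there is therefore a $\kappa>0$ such that no algorithm solves all instances of size $n$ in time $O(2^{n^\kappa})$.

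We first prove membership. Let $\gamma=\min\{h,b\}$, let $y^\circ$ minimize $L$, and put

$$R=M+\lceil L(y^\circ)/\gamma\rceil,\qquad Y=\{y:|y-\mu|\le2R\}.$$

Jensen's inequality gives $L(y)\ge\gamma|y-\mu|$. In particular, $|y^\circ-\mu|\le R-M$.

**Proposition 1.** *Some optimal stationary policy orders nothing when $x\ge y^\circ$ and chooses $y\in Y$ when $x<y^\circ$. The problem of Theorem 1 is in EXPTIME.*

*Proof.* Let $\alpha<1$. The unnormalized value function $V$ satisfies $V(x)=\min_yG(y)$ over the feasible $y$, where $G(y)=L(y)+\alpha\mathbb EV(y-D)$. Any choice of minimizers is optimal (see Puterman, 1994).

If $x'\ge x+M$, every level feasible at $x'$ is feasible at $x$, so $V(x)\le V(x')$. Hence $G(y)\le G(y')$ whenever $y\ge y^\circ$ and $y'\ge y+M$. It follows that ordering nothing is optimal for $x\ge y^\circ$. For $x<y^\circ$, comparison with $\max\{x+M,y^\circ\}$ shows that some optimal level is below $y^\circ+2M\le\mu+2R$.

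By ordering multiples of $M$, we can keep the level within distance $M$ of $y^\circ$, on the side whose cost rate is $\gamma$. Thus every minimizer $S$ of $G$ has $(1-\alpha)G(S)\le\gamma R$. Since $V\ge G(S)$, we also have $L(S)\le(1-\alpha)G(S)$, and so $S\ge\mu-R$. If $x\le S-M$, the optimal level is itself a minimizer of $G$. Otherwise $y\ge x>\mu-2R$.

Policies of the stated form visit only exponentially many states, so there are finitely many of them. One of them is optimal along a sequence $\alpha\to1$. Every policy satisfies $J_1\ge\limsup_{\alpha\to1}J_\alpha$, so this one is optimal for $\alpha=1$. In all cases $J^*$ is the value of a Markov decision process of exponential size, which can be solved by linear programming. □

## 3 The Hard Instances

When an order is placed at inventory $x$, the level chosen is the best one at or above $z=x+M$. If $G$ is a staircase, the decision maker can move upward for free within one step. We first show how to prescribe the staircase. We then use these free moves to play a game against the demand.

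### 3.1 Prescribing the Value Function

Fix positive integers $N,P,r$ with $(2^r-1)P\le N$. A function on $\mathbb Z$ is *succinct* if it is given as an explicit sum of

$$\text{single terms } a(y-j)^+\qquad\text{and}\qquad\text{periodic terms } \sum_{k=0}^{2^r-1}a(y-j-kP)^+,$$

with rational $a\neq0$. The integers $j$, respectively $j+kP$, are its *breakpoints*. A unit step is the difference of two single terms.

A *pattern* consists of $N,P,r$, a nonempty list $\mathcal E\subseteq[1,N]$ of *shifts*, and two integer-valued succinct functions with breakpoints in $[0,N]$:

- a nondecreasing *staircase* $\Gamma$ that is constant on $[N,\infty)$;
- a *penalty* $\Pi\ge0$ that is zero on $[N,\infty)$.

Both functions vanish on $(-\infty,0]$. The set of *free choices* at $z\le N$ is

$$C(z)=\{y:\ z^+\le y\le N,\ \Gamma(y)=\Gamma(z),\ \Pi(y)=0\}.$$

For $z>N$ we let $C(z)=\{z\}$.

Throughout Section 3 we measure inventories and levels from the origin $3M$, and we translate $L$ accordingly. Thus empty stock is $x=-3M$. We always write $z=x+M$.

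**Proposition 2.** *Fix $h,b$ and $\alpha\in(0,1]$. From a pattern we can compute in polynomial time $M$, $D$ and rationals $g$, $\tau>0$, $\eta>0$ with the following properties. There is a function $W:\mathbb Z\to[0,2M]$, zero for $x\le-M$, such that the reduced cost*

$$\rho(x,y)=\frac{L(y)-g}{\tau}+\alpha\,\mathbb EW(y-D)-W(x)$$

*of every feasible decision is nonnegative. Moreover:*

*(a) If $z<3N$, then $\rho(x,y)=0$ for $y\in C(z)$ and $\rho(x,y)\ge\eta$ otherwise. If $z\ge3N$ and $x<0$, then $\rho(x,x)=0$. If $y>3N$, then $\rho(x,y)\ge\eta$.*

*(b) Start at a level $0\le y<3N$, let demands arrive, and order nothing until $z<3N$. All inventories met are negative. The final $z$ is $y-e$ for some $e\in\mathcal E$, or is at most $0$, or is at least $N$.*

*(c) The support of $D$ contains $M+e$ and $M+e-2N$ for each $e\in\mathcal E$. It also contains a value that is at least $M+3N$.*

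The $W$ terms telescope. Hence for $x_0\le -M$, every policy has

$$J_\alpha=g+\tau\cdot(\text{the same discounted or average mean of }\rho(x_t,y_t)).\tag{1}$$

For other $x_0$, the constant $\tau(1-\alpha)W(x_0)$ is added.

The idea of the proof is as follows. The function $W$ will have a concave corner where ordering starts, and a convex corner just above it. A rare demand that lands near a corner copies it into $G$. A run of $r+1$ rare demands makes $2^r$ copies.

*Proof.* We proceed in five steps.

**Step 1. The two corners.** Let $n=r+1$ and $\Theta=6N(n+2)$, and put

$$\Lambda_i=\Theta\big((n+1)^n+(n+1)^{i-1}\big)\quad(1\le i\le n),\qquad M=\sum_{i=1}^n\Lambda_i .$$

The corners are at $v_1=3N-M$ and $v_2=6N-M$. Let $H=2M-3N-1$. For a small rational $\omega\in(0,1)$, chosen in Step 2, put

$$\eta=\omega^n,\qquad\lambda=\frac{H-\eta\Gamma(N)}{2N},$$

$$f(y)=\eta\Gamma(y)+\lambda(y-N)^+,$$

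$$\Phi(y)=(-y)^++(-1-y)^++(v_2-y)^++\lambda(y-N)^+ .$$

Then $f(3N)=\Phi(v_1)=H$, and $\Phi(y)=-2y-1$ on $[v_2,-1]$. We will have $\eta\Gamma(N)\le1/4$, so $2\le\lambda\le H/2$.

**Step 2. The rare demands.** The *weight* of a demand is $\alpha$ times its probability. If a value is listed more than once, we treat the copies as separate outcomes. The function

$$F(y)=\eta\big(\Gamma(y)+\Pi(y)\big)-\eta\sum_{e\in\mathcal E}f(y-e)$$

is succinct, with breakpoints in $[0,2N]$. We do not merge its terms. To a term with parameters $a,j$ we assign

$$(s,w)=(j-6N,\ a)\ \text{ if }a>0,\qquad(s,w)=\Big(j-3N,\ \frac{|a|}{\lambda+3}\Big)\ \text{ if }a<0.$$

The rare demands are:

- $M+e$ with weight $\eta$, for each $e\in\mathcal E$;
- $M+s$ with weight $w$, for each single term of $F$;
- *group* $i$, for $i\le r$: the demands $\Lambda_i$ and $\Lambda_i+2^{i-1}P$, each with weight $\omega$;
- *group* $n$: the demand $\Lambda_n+s$ with weight $w/(n!\,\omega^r)$, for each periodic term of $F$.

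Their total weight $\Omega$ is at most $\omega$ times a computable number of polynomial length that does not depend on $\omega$. We can therefore choose $\omega$ of polynomial length with

$$\Omega H\le\tfrac14,\qquad\eta\Gamma(N)\le\tfrac14,\qquad\frac\Omega\alpha\le\frac b{2(h+b)} .$$

All remaining probability goes to *huge* demands of size at least $2M$, specified in Step 4. Every demand is at least $9N$, and every demand outside the groups is at least $M-6N$. Property (c) holds because $F$ contains the terms $-\eta\lambda(y-N-e)^+$.

**Step 3. The function $W$.** Define recursively

$$W(x)=\begin{cases}f(x+M)&x<v_1,\\ \Phi(x)+\alpha\mathbb EW(x-D)&v_1\le x<0,\\0&x\ge0.\end{cases}$$

From a level at most $3N$, a huge demand leads to $W=0$. Thus $W$ does not depend on the choices in Step 4.

Since $D\ge9N$, we have $W=\Phi$ on $[v_1,9N-M]$. Since $\Phi\le H-3$ on $(v_1,0)$, induction on $x$ gives $0\le W\le H$. Therefore

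$$0\le\alpha\mathbb EW(y-D)\le\Omega H\le\tfrac14\qquad(y\le3N).\tag2$$

For $y\in[0,3N]$ and $j\in[0,2N]$, the definitions give

$$\begin{aligned}W(v_1+y-j)&=H+\lambda(y-j)-(\lambda+3)(y-j)^+,\\ W(v_2+y-j)&=\Phi(v_2)-3(y-j)+(y-j)^+ .\end{aligned}\tag3$$

**Claim 1.** *There is an affine function $\chi$, computable in polynomial time, such that*

$$\alpha\mathbb EW(y-D)=\eta\big(\Gamma(y)+\Pi(y)\big)+\chi(y)\qquad(0\le y\le3N).$$

*Property (b) also holds.*

*Proof.* We split the expectation by the first demand. The demand $M+e$ contributes $\eta f(y-e)$. By (3), the demand assigned to a single term contributes that term plus a known affine function.

For the group demands we unroll the recursion for $W$. The weight of a sequence of demands is the product of their weights. The *base* of a nonempty sequence of group demands is the sum of the corresponding numbers $\Lambda_i$. Suppose the sequence has length $m\le n$ and contains $m_i$ demands of group $i$. Then its base divided by $\Theta$ has the digits $(m,m_n,\dots,m_1)$ in radix $n+1$. The digits of $M/\Theta$ are $(n,1,\dots,1)$. Every sequence longer than $n$ has base above $M$.

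Consider a sequence whose proper prefixes all have base below $M$, and let $\sigma$ be its total demand. It has at most $n+1$ members, each within $6N$ of its $\Lambda_i$.

*Case 1. The base is below $M$.* It is then at most $M-\Theta$, so $y-\sigma\in[v_2,-6N]$. The sequence contributes its weight times $\Phi(y-\sigma)=2\sigma-2y-1$, and the recursion continues. A next demand from outside the groups leads to $x\le-M$ and contributes nothing.

*Case 2. The base is above $M$.* Then $\sigma\ge M+\Theta-6N(n+1)$, so $y-\sigma\le-M$. The contribution is zero.

*Case 3. The base equals $M$.* The sequence contains one demand of each group. Thus $\sigma=M+s+kP$, where $s$ belongs to a periodic term and $0\le k<2^r$. For a given term and a given $k$, there are $n!$ such sequences, of total weight $w$. By (3), summing over $k$ gives the periodic term plus a known affine function.

Altogether we obtain $\eta\sum_ef(y-e)+F(y)$ plus an affine function, which is the stated identity.

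To compute $\chi$, we need the total weight and the weighted mean of $\sigma$ in Case 1. Let $w_i$ be the total weight of group $i$. The sequences of Case 1 fall into the following classes.

- For each $m<n$, all sequences of length $m$. Their total weight is $(w_1+\dots+w_n)^m$.
- For each $i$, the sequences of length $n$ in which groups $i+1,\dots,n$ occur once each and group $i$ does not occur. Their total weight is $\frac{n!}{i!}\,w_{i+1}\cdots w_n\,(w_1+\dots+w_{i-1})^i$.

In each class, the mean of $\sigma$ is a sum of weighted means over single groups and pooled groups. So $\chi$ is computable in polynomial time.

For (b), it remains to consider the demands of single terms and the sequences of Case 3. They end at some $x\in[N-M,9N-M]$. Either $N\le z<3N$, or the next demand gives $z\le0$. □

**Step 4. The huge demands.** Apply (2) and Claim 1 at $y=0$ and $y=N$. We get $\chi(0)\in[0,\frac14]$, and the slope $\chi'$ lies in $[-\frac12,\frac14]$.

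Let $\Psi=\Phi$ on $y<0$ and $\Psi=\Phi-\chi$ on $y\ge0$. Its successive slopes are

$$-3<-2<-1-\chi(0)<-\chi'<\lambda-\chi' .$$

Thus $\Psi$ is convex. Its slope increases by some $\delta_j>0$ at each $j\in\{v_2,-1,0,N\}$.

Put $\tau=\gamma/(6H)$. For these four values of $j$, give the demand $3M+j$ probability $\tau\delta_j/(h+b)$. Give the demand $3M+v_1-1$ probability

$$\frac{b-3\tau}{h+b}-\frac\Omega\alpha\ \ge\ \frac b{4(h+b)} .$$

Give the demand $3M+3N+1$ the remaining probability, which is

$$\frac{h-\tau(\lambda-\chi')}{h+b}\ \ge\ \frac{h}{2(h+b)}.$$

All six values are at least $2M$ and exceed every rare demand.

In our coordinates, $L(y+1)-L(y)=(h+b)\Pr(D\le3M+y)-b$. Setting $g=L(0)-\tau\Psi(0)$, we obtain

$$L=g+\tau\Psi\quad\text{on }[v_1-1,\,3N+1].$$

**Step 5. The reduced costs.** Write $\rho(x,y)=U(y)-W(x)$. Then

$$U=f+\eta\Pi\ \text{ on }[0,3N],\qquad U=W\ge1\ \text{ on }[v_1,-1],\qquad U\ge H+1\ \text{ elsewhere.}$$

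The first identity is Claim 1, and the second is the definition of $W$. For the third, note that $\Psi(v_1-1)=H+3$. By (2), we also have $\Psi(3N+1)\ge H-\frac14+\lambda-\chi'\ge H+1$. Convexity of $L$ extends these bounds outward. In particular, $\rho\ge1$ when $y>3N$. There are three ranges of $x$.

- If $x\ge0$, then $\rho=U\ge0$.
- If $v_1\le x<0$, then $\rho(x,x)=0$. An order leads to $y\ge3N$, where $U\ge H\ge W(x)$.
- If $x<v_1$, that is, $z<3N$, then $W(x)=f(z)$. Ordering nothing gives $\rho\ge1$. So does ordering up to $y<0$, since then $f(z)=0$. For $z^+\le y\le3N$ we have $\rho=f(y)-f(z)+\eta\Pi(y)$. This is zero on $C(z)$, and otherwise at least $\eta$ by integrality.

This proves (a) and the proposition. □

### 3.2 The Order-Up-To Levels

In a discounted instance, let $\mathcal K$ be the set of levels $y$ with $G(y)\le G(y')$ for all $y'\ge y$. Whenever an order is placed, it is optimal to order up to the least element of $\mathcal K$ at or above $x+M$. The policies of Zhou et al. (2007) take $\mathcal K$ to be a half-line. In fact, $\mathcal K$ can have any shape on a finite range.

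**Theorem 2.** *Fix $h,b$ and $\alpha<1$. Let $N\ge1$, and let $\mathcal K\subseteq[0,N]$ contain $0$ and $N$. There is an instance in which, after a translation of levels, the unique optimal decision at inventory $z-M$ is to order up to $\min\{k\in\mathcal K:k\ge z\}$, for every $0\le z\le N$. For $\mathcal K=\{0,2,4,\dots,2^{r+1}\}$, the instance has size polynomial in $r$.*

*Proof.* Let $\Gamma(y)=|\{k\in\mathcal K:k<\min\{y,N\}\}|$. Let $\Pi$ be the indicator of $[0,N]\setminus\mathcal K$, and let $\mathcal E=\{1\}$. In general we use single terms only. For the set of even numbers, a constant number of periodic terms with $P=2$ suffices.

For $z\le N$, the set $C(z)$ consists of the stated level alone. By (a) and (b), some policy has $\rho=0$ forever. By (1), every other first decision is strictly worse. □

### 3.3 Proof of Theorem 1

A *countdown game* has finitely many states and transitions $(s,d,s')$, where the durations $d$ are positive integers in binary. At a configuration $(s,c)$, Player 1 picks a duration $d\le c$ of a transition leaving $s$. Player 2 then picks a transition $(s,d,s')$, and play moves to $(s',c-d)$. Player 1 wins if the counter reaches $0$, and loses if no move is possible while $c>0$. Deciding the winner from a given $(s_0,c_0)$ is EXPTIME-complete (Jurdziński et al., 2008).

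By adding an initial state with one transition, we may assume $c_0=2^r$ with $r\ge1$. We delete all transitions with $d>c_0$.

The *nodes* are the states, followed by the pairs $(s,d)$ that occur in transitions. Number them $1,\dots,k$ in this order. A pair $q$ has successor states $q(0),\dots,q(m_q-1)$. For a state $q$, let $m_q=1$. Put

$$a_q=4k\,2^q,\qquad P=4k\,2^{k+1},\qquad z_0=2^rP+a_{s_0},\qquad N=2z_0+1 .$$

For $0\le c<2^r$, the *cell* $(q,c)$ is the interval of $m_q$ integers starting at $cP+a_q$. We add the start cell $(s_0,2^r)=\{z_0\}$. The pattern is as follows.

- $\Gamma$ increases by one on entering and on leaving each cell. Its level sets in $[0,N]$ are the cells and the gaps around them.
- $\Pi$ is the indicator of $\{a_s:s\text{ a state}\}\cup[z_0+1,N-1]$.
- $\mathcal E$ contains $dP+a_s-a_q$ for each pair $q=(s,d)$, and $a_q+i-a_{q(i)}$ for each pair $q$ and each $0\le i<m_q$. These shifts lie in $[1,z_0]$. It also contains $e^*=z_0+1$.

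The pattern has polynomial size. The next claim shows that a shift applied at the wrong place misses all cells.

**Claim 2.** *Let $(p,c)$ be a cell, and let $y=cP+a_p+j$ with $-1\le j<m_p$. If $y-e$ lies in a cell, then $j\ge0$, and $y-e$ is the left end of the cell reached from $(p,c)$ by a legal move. If $p$ is a pair, this is the move to $p(j)$. Conversely, for $j\ge0$ each such move is realized by a shift.*

*Proof.* We have $y-e^*<0$. Any other shift belongs to a move from a node $q$ to a node $q'\ne q$. It satisfies $e\equiv a_q+i-a_{q'}\pmod P$, with $i=0$ if $q$ is a state.

Suppose $y-e\equiv a_v+j'$ with $0\le j'<m_v$. Then

$$a_p+a_{q'}-a_q-a_v\equiv i+j'-j\pmod P .$$

The left side is a multiple of $4k$ of absolute value less than $P$. The right side has absolute value at most $2k$. Hence both are zero.

From $2^p+2^{q'}=2^q+2^v$ and $q\neq q'$, we get $p=q$ and $v=q'$. If $q$ is a state, then $j\le0$, so $j=j'=0$. If $q$ is a pair, then $v$ is a state, so $j'=0$ and $j=i$. The value of the new counter and the converse follow from the definition of $\mathcal E$. □

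Apply Proposition 2 and start with empty stock. By (1), $J^*\ge g$. We show that equality holds exactly when Player 2 wins.

**Case 1. Player 2 wins.** Call $z<3N$ *safe* if it lies in no cell, or is the left end of a cell from which Player 2 wins. For each safe $z$, we choose $y\in C(z)$ so that every $y-e$ is safe.

- If $z>z_0$, take $y=\max\{z,N\}$. Then $y-e\ge z_0$.
- If $z<z_0$ lies in no cell, take the last point before the next cell. Claim 2 applies with $j=-1$.
- If $z$ is the cell of a state, take $y=z$. The counter is positive, so $\Pi(y)=0$.
- If $z$ is the left end of the cell of a pair $q$, take $y=z+i$, where $q(i)$ is a winning reply.

Values $z\le0$ and $N\le z<3N$ are safe. By (a) and (b), the policy that makes these choices, and orders nothing while $z\ge3N$, has $\rho=0$ forever. Thus $J^*=g$.

**Case 2. Player 1 wins.** Call a decision *wasteful* if $y>3N$, or if $z<3N$ and $y\notin C(z)$. By (a), a wasteful decision has $\rho\ge\eta$. From any history, the following demands, which exist by (c), force a wasteful decision. At each stage we assume that none has occurred yet.

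1. A huge demand gives $z\le0$, and hence $y\in[0,N]$.
2. The demand $M+e^*-2N$ gives $N\le z<3N$.
3. Repeat the demand $M+e^*$ while $z>N$. This gives $z_0<z\le N$, where $C(z)=\{N\}$.
4. One more demand $M+e^*$ gives $z=z_0$.
5. Use Claim 2 to follow a winning strategy of Player 1. The levels chosen in the cells of pairs are the replies of Player 2. The play ends at some $z=a_s$, where $C(z)$ is empty.

After the second stage, $z$ decreases strictly. So a wasteful decision occurs within $K=3N+3$ periods. Let $p_{\min}$ be the least positive probability of a demand. Under any policy and after any history, the expected reduced cost of the next $K$ periods is at least $\eta\,p_{\min}^K$. By (1), $J^*>g$.

EXPTIME is closed under complement. Together with Proposition 1, this proves Theorem 1. □

**Corollary 1.** *Fix $h,b$ and $\alpha<1$.*

*(i) If every instance has an optimal stationary policy computed by a circuit of polynomial size, then PSPACE = EXPTIME.*

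*(ii) Over a finite horizon $T$ given in unary, the problem with stationary data is PSPACE-complete.*

*Proof.* (i) Under the hypothesis, Player 2 wins exactly when some circuit of polynomial size defines a feasible policy with no wasteful decision at a reachable state. Enumerating circuits and testing reachability both take polynomial space.

(ii) Membership follows by evaluating the dynamic program depth first, with orders bounded as in Section 4.1.

For hardness we use subset-sum games. Two players alternately choose one of two given numbers, and one player wants the total to equal a target. Deciding the winner is PSPACE-complete (Fearnley and Jurdziński, 2015). Such a game is a countdown game on an acyclic graph. To see this, add one to every number, encode the opponent's choices as successor states, and adjust the target. A final transition longer than all others combined prevents the counter from reaching zero early.

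For these games, the bound $K$ in Case 2 is polynomial. If Player 2 wins, the normalized $T$-period optimum is at most $g(1-\alpha^T)$. Otherwise, for $T\ge K$, it exceeds this value by at least

$$\tau(1-\alpha)\big(\eta(\alpha p_{\min})^K-2M\alpha^T\big).$$

This is positive for a polynomially large $T$. □

## 4 Approximation Schemes

The scheme of Halman et al. (2009) needs convex value functions. The schemes of Halman et al. (2012, 2014) also allow monotone ones, which in inventory models come from free disposal of stock. With an MOQ and no disposal, neither property holds. For capacities and fixed costs, Shi et al. (2014) give a constant-factor guarantee that allows correlated demands.

In Section 4.1 we use the step-function rounding of Halman et al., after showing that the value functions are nearly monotone on each of a few intervals. In Section 4.2 we use a linear program with polynomial test functions, an idea that goes back to Schweitzer and Seidmann (1985). We turn its solution into a policy by a random translation.

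### 4.1 Finite Horizon and Discounted Cost

Consider periods $t=1,\dots,T$ with independent demands $D_t$, given explicitly, with means $\mu_t$. An order $q$ must lie in $\{0\}\cup[l_t,u_t]$, where $u_t$ may be infinite. A positive order costs $c_t(q)=K_t+p_tq$ with $K_t,p_t\ge0$, and $c_t(0)=0$. The rates $h,b>0$ are constant but arbitrary, and $\alpha\in(0,1]$.

**Theorem 3.** *This problem has an FPTAS. For the infinite-horizon problem of Section 2 with $\alpha<1$, a policy of cost at most $(1+\epsilon)J^*$ can be computed in time polynomial in the input size, $1/\epsilon$ and $1/(1-\alpha)$.*

*Proof.* No order needs to exceed both $l_t$ and the sum of the initial backlog and all maximal demands. We may therefore assume that each $u_t$ is finite. The levels reachable in period $t$ then lie in a known interval whose ends have polynomial length.

Let $L_t$ be the period cost, let $V_{T+1}=0$, and put

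$$G_t(y)=L_t(y)+\alpha\mathbb EV_{t+1}(y-D_t),\qquad V_t(x)=\min_q\{c_t(q)+G_t(x+q)\}.$$

Suppose $h\le b$. Copying order quantities shows that $G_t(y')\le G_t(y)+hT(y'-y)$ for $y'\ge y$. Also $G_t(y)\ge h|y-\mu_t|$.

Let $\epsilon\le1$ and $\delta=\epsilon/(4T)$. Partition the range into intervals in which any two points satisfy $T|y'-y|\le\delta|y-\mu_t|$. Polynomially many suffice: singletons near $\mu_t$, and geometrically growing intervals elsewhere. Within each interval,

$$G_t(y')\le(1+\delta)G_t(y)\qquad(y'\ge y).\tag4$$

Set $\hat V_{T+1}=0$. For $t=T,\dots,1$, do the following.

*Step 1.* Compute $\tilde G_t(y)=L_t(y)+\alpha\mathbb E\hat V_{t+1}(y-D_t)$.

*Step 2.* Let $\hat G_t(y)$ be the maximum of $\tilde G_t(y')$ over $y'\ge y$ in the interval of $y$. If this is positive, round it up to a power of $1+\delta$.

*Step 3.* Compute $\hat V_t(x)=\min_q\{c_t(q)+\hat G_t(x+q)\}$.

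By (4) and induction,

$$G_t\le\tilde G_t\le\hat G_t\le(1+\delta)^{2(T-t+1)}G_t.$$

Since $\hat G_t\ge\tilde G_t$, the policy that takes the minimizers in Step 3 costs at most $\hat V_1\le(1+\epsilon)V_1$.

The positive values of $G_t$ are rationals of polynomial length, so $\hat G_t$ takes polynomially many values. It is monotone on each interval, and hence has polynomially many steps. The cheapest order into a given step is the smallest feasible one. Thus $\hat V_t$ and $\tilde G_{t-1}$ are piecewise linear with polynomially many pieces, and all three steps take polynomial time. If $b<h$, the same argument applies with $y'\le y$ and with $b$ in place of $h$.

For the infinite horizon, solve the first $T$ periods. Afterwards, order up to $\max\{x+M,y^\circ\}$ whenever $x<y^\circ$. For input size $n$, the remaining cost is at most $\alpha^TT^2\,2^{\mathrm{poly}(n)}$.

If $D$ is not constant, then $J^*\ge L(y^\circ)\ge2^{-\mathrm{poly}(n)}$. If $D$ is constant, either $y_t=D$ is feasible in every period and is optimal, or it fails in one of the first two periods and $J^*\ge(1-\alpha)\alpha\gamma$. So a horizon polynomial in $n$, $\log(1/\epsilon)$ and $1/(1-\alpha)$ suffices. □

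### 4.2 Average Cost

We return to the model of Section 2, with $\alpha=1$. Truncation is no longer available, since one order cycle can last exponentially many periods.

**Theorem 4.** *In time polynomial in the input size and $1/\epsilon$, we can compute a randomized policy of average cost at most $(1+\epsilon)J^*+\epsilon\gamma M$. Each of its decisions takes expected polynomial time.*

*Proof.* Let $\epsilon<1$. Put $D'=\min\{D,5R\}$ and

$$\mathcal P=\{(x,y):\ y\in Y,\ x\ge\mu-7R,\ \text{and either }y=x\text{ or }y\ge x+M\}.$$

**Step 1. A relaxation.** For an integer $n$ chosen below, minimize $\mathbb EL(y)$ over distributions $\pi$ on $\mathcal P$, subject to

$$\mathbb E\,x^j=\mathbb E\,(y-D')^j\qquad(j=1,\dots,2n),\tag5$$

where $D'$ is independent of $(x,y)$.

The optimum is at most $J^*$. To see this, take the limiting stationary distribution of the policy of Proposition 1, and let $x$ be the previous level minus the capped demand. This pair lies in $\mathcal P$, because $x\le\mu-3R\le y-M$ whenever the cap is active.

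The separation problem for the dual is to minimize $L(y)+\mathbb E\varphi(y-D')-\varphi(x)$ over $\mathcal P$, for a polynomial $\varphi$ of degree at most $2n$. The cases $y-x\in\{0,M\}$ are univariate. In the remaining case, we may move $x$ and $y$ to ends of intervals of monotonicity, unless $y-x$ reaches $M$ first. Real root isolation finds these intervals in polynomial time. The ellipsoid method therefore gives an optimal $\pi$ of polynomial support (Grötschel et al., 1988).

**Step 2. Smoothing.** Let $\Delta=\lfloor\epsilon R/2\rfloor$. Put $v_0=\Delta$ if $\gamma=h$, and $v_0=-\Delta$ otherwise. Let $I=[v_0-\Delta,v_0+\Delta]$. Draw an integer $v\in I$ independently, with probability proportional to the Landau kernel

$$k(v)=\Big(1-\frac{(v-v_0)^2}{(11R)^2}\Big)^n .$$

By the choice of sign,

$$\mathbb EL(y+v)\le J^*+\epsilon\gamma R.$$

Let $\nu$ be the law of $x+v$, and let $\nu'$ be the law of $y+v-D'$. Both are supported in $[\mu-8R,\mu+3R]$. For $z$ in this range, (5) gives

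$$\mathbb Ek(z-x)=\mathbb Ek(z-y+D').$$

All arguments here are within $11R$ of $v_0$. Those outside $I$ have $0\le k\le\zeta:=e^{-n\epsilon^2/484}$. Since $\sum_{v\in I}k(v)\ge1$, we get $|\nu(z)-\nu'(z)|\le\zeta$. Hence

$$\|\nu-\nu'\|_1\le12R\zeta.\tag6$$

**Step 3. The policy.** The policy repeats the following block.

First, it orders nothing until the inventory is at most $\mu-4R$. It then runs for $T_0$ periods. In the first of these, it orders up to a sample of $y+v$. In each later one, let $z$ be the previous level minus the capped demand. The policy draws $(x,y,v)$ conditionally on $x+v=z$, and moves to the level $y+v$.

This move is feasible. If the cap was not active, the order quantity is $y-x$. If it was active, then $x\le\mu-3R+2\Delta$. In that case $x\notin Y$, so the order is at least $y-x\ge M$.

If $\nu(z)=0$, the block *fails*. For the rest of the block, the policy orders up to the larger of $y^\circ$ and the inventory plus $M$ whenever the inventory is below $y^\circ$.

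All sampling takes expected polynomial time. The support of $\pi$ is small, and partial sums of the polynomial $k$ can be computed exactly.

**Step 4. The cost.** If $z$ has law $\nu$, the next level has exactly the law of $y+v$. Treat failure as an absorbing state. By (6) and induction, the law of the level in each of the $T_0$ periods is within $12R\zeta T_0$ of the law of $y+v$ in $\ell_1$.

Let $\bar L$ be the maximum of $L$ on $[\mu-4R,\mu+3R]$. The first waiting phase has finite expected cost. Every later one has expected cost at most $B=(7R+1)\bar L/\Pr(D\ge1)$. So the average cost is at most

$$J^*+\epsilon\gamma R+12R\zeta T_0\bar L+B/T_0 .$$

Take $T_0=\lceil B/(\epsilon\gamma R)\rceil$, which has polynomial length. Then choose $n$ with $12\zeta T_0\bar L\le\epsilon\gamma$. This $n$ is polynomial in the input size and $1/\epsilon$, and the cost is at most $J^*+3\epsilon\gamma R$. Since $\gamma R\le J^*+2\gamma M$, replacing $\epsilon$ by $\epsilon/6$ completes the proof. □

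The additive term can be removed in two broad cases.

**Corollary 2.** *Let $0<\theta<1$. Suppose that $\min_y\mathbb E|D-y|\ge\theta M$, or that $D\le(1-\theta)M$ surely. Then a policy of average cost at most $(1+\epsilon)J^*$ can be computed in time polynomial in the input size, $1/\epsilon$ and $1/\theta$.*

*Proof.* It suffices to show that $J^*\ge\gamma\theta^2M/8$. In the first case, $J^*\ge L(y^\circ)\ge\gamma\theta M$.

In the second case, consider the real interval

$$A=[\mu-\theta M/4-(1-\theta)M,\ \mu+\theta M/4],$$

whose length is $(1-\theta/2)M$. An order of size $q\ge M$ moves the inventory upward a distance of at least $\theta q/2$ outside $A$. A demand causes no movement outside $A$ when $|y-\mu|\le\theta M/4$.

Under the stationary distribution of an optimal policy, the mean order is $\mu$, and the mean upward and downward movements outside $A$ are equal. Hence

$$\theta\mu/2\le\mu\Pr(|y-\mu|>\theta M/4).$$

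The bound now follows from $L(y)\ge\gamma|y-\mu|$. □

The hard instances satisfy the first condition, with $\theta$ depending only on $h$ and $b$. Indeed, their two outermost huge demands differ by $M+2$, and each has constant probability. The average-cost problem is thus EXPTIME-complete on a class of instances on which it has an FPTAS.

## 5 Conclusion

A minimum order quantity changes the stochastic single-item model far more than a fixed cost or a fixed batch size does. With stationary data and linear costs, exact optimization provably takes exponential time, and optimal discounted policies can have arbitrary sets of order-up-to levels. Near-optimal policies can nevertheless be computed efficiently, in the senses of Theorems 3 and 4.

Two questions remain open. The first is whether the additive term in Theorem 4 can be removed for all instances. The second is whether hardness persists when the demand takes only a bounded number of values.

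## References

Anonymous (n.d.). Single item lot-sizing problem with minimum order quantity. Manuscript.

Arul, A. and Reichert, J. (2013). The complexity of robot games on the integer line. *Electronic Proceedings in Theoretical Computer Science*, 117:132–148.

Fearnley, J. and Jurdziński, M. (2015). Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Halman, N., Klabjan, D., Li, C.-L., Orlin, J., and Simchi-Levi, D. (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28:1725–1796.

Halman, N., Klabjan, D., Mostagir, M., Orlin, J., and Simchi-Levi, D. (2009). A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34:674–685.

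Halman, N., Orlin, J., and Simchi-Levi, D. (2012). Approximating the nonlinear newsvendor and single-item stochastic lot-sizing problems when data is given by an oracle. *Operations Research*, 60:429–446.

Hellion, B., Mangione, F., and Penz, B. (2012). A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. *European Journal of Operational Research*, 222:10–16.

Iglehart, D. L. (1963). Optimality of (s,S) policies in the infinite horizon dynamic inventory problem. *Management Science*, 9:259–267.

Jurdziński, M., Laroussinie, F., and Sproston, J. (2008). Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science*, 4(3).

Kiesmüller, G. P., de Kok, A. G., and Dabia, S. (2011). Single item inventory control under periodic review and a minimum order quantity. *International Journal of Production Economics*, 133:280–285.

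Okhrin, I. and Richter, K. (2011). An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities. *European Journal of Operational Research*, 211:507–514.

Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24:293–305.

Papadopoulos, K. (2026). Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Scarf, H. (1960). The optimality of (S,s) policies in the dynamic inventory problem. In *Mathematical Methods in the Social Sciences*, pages 196–202. Stanford University Press.

Schweitzer, P. J. and Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, 110:568–582.

Shi, C., Zhang, H., Chao, X., and Levi, R. (2014). Approximation algorithms for capacitated stochastic inventory systems with setup costs. *Naval Research Logistics*, 61:304–319.

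Veinott, A. F. (1965). The optimal inventory policy for batch ordering. *Operations Research*, 13:424–432.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5:89–96.

Zhao, Y. and Katehakis, M. N. (2006). On the structure of optimal ordering policies for stochastic inventory systems with minimum order quantity. *Probability in the Engineering and Informational Sciences*, 20:257–270.

Zhou, B., Zhao, Y., and Katehakis, M. N. (2007). Effective control policies for stochastic inventory systems with a minimum order quantity and linear costs. *International Journal of Production Economics*, 106:523–531.
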